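# Growth of the Anticipation Network on Input That Never Repeats

Claude

*Autonomous unpublished manuscript*

***Abstract*—The anticipation model of Wang and Yuwono learns a finite sequence by rehearsing it until no mismatch remains. We ask what the same network does on an endless stream, where mismatches need never cease. The learning rule is unchanged, with one-shot learning and an unlimited supply of detectors. For every stationary ergodic source on a finite alphabet, if the capacity of short-term memory (STM) tends to infinity, the mismatch rate converges almost surely to the mean conditional Gini impurity $G$ of the source. The main result gives the size of the network. If the entropy rate $H$ is positive and STM holds at least $(1+\varepsilon)(\log n)/H$ symbols, the number of detectors committed in $n$ steps is almost surely asymptotic to $GHn/\log n$. If STM holds at most $(1-\varepsilon)(\log n)/H$ symbols, the number is $o(n/\log n)$. On aperiodic linearly recurrent input, such as the Fibonacci and Thue–Morse sequences, a network with unrestricted STM makes $\Theta(\sqrt n)$ mismatches and commits $\Theta(\log n)$ detectors.**

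## I. Introduction

MOST temporal patterns met by a learner are never presented twice in the same form. A melody is played with slips, and speech keeps producing new sentences. Human sequence learning has accordingly been studied with long streams drawn from noisy grammars [5]. A network that recruits units in response to surprise may grow forever on such input. It is then important to know what the network learns and what determines its growth.

We study these questions for the anticipation model of Wang and Yuwono [17]. Each *detector* of the model is tuned to a *context*, a string of consecutive symbols, and anticipates one next symbol. Of the detectors that respond to the input, the one with the longest context wins, a property called *temporal masking*. A wrong anticipation is a *mismatch*. It overwrites the anticipation and makes the detector lengthen its context when it next wins. Lengthening a context to resolve a conflict also underlies Kohonen's dynamically expanding context [12].

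Wang and Yuwono proved that the model learns any finite sequence, given enough detectors and enough short-term memory (STM). Later work treated the incremental acquisition of many sequences [16], [18]. The analyses known to us all concern finite material that is rehearsed exactly. For $n$ symbols of a stream, the argument of [17] bounds the number of detectors only by $n$.

Streams have been studied extensively in information theory. The parsing algorithm of Ziv and Lempel [19] cuts $n$ symbols of an ergodic source of entropy rate $H$ into about $Hn/\log n$ phrases. Ornstein and Weiss [14] proved this law for a general class of parsings, and Feder *et al.* [9] turned the parsing into a predictor. Other predictors copy from earlier occurrences of the current context [8], [11]. Györfi *et al.* [10] attain the least possible error rate on every binary ergodic source by combining experts. For independent samples, Cover and Hart [6] showed that copying the label of the nearest neighbor has a limiting error equal to the mean Gini impurity $G$ of the label.

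These results do not cover the anticipation model. It keeps no counts and no record of the stream, and its contexts do not form a parsing. Moreover, a detector that lengthens its context abandons the shorter one, so the network continually loses coverage of inputs to which it used to respond.

This paper shows that the network nevertheless obeys an exact law. On every stationary ergodic source with a finite alphabet and $H>0$, and with an STM of at least $(1+\varepsilon)(\log n)/H$ symbols, the number of detectors after $n$ steps is almost surely

$$(1+o(1))\,\frac{GHn}{\log n}.$$

No mixing assumption is needed. Two different measures of uncertainty enter the formula. Impurity determines how often the network is surprised, and entropy determines how many surprises one detector absorbs. We also find the order of growth on aperiodic linearly recurrent sequences, which have zero entropy.

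Section II defines the dynamics on a stream and derives properties that hold for every input. Section III proves the growth law. Section IV treats linearly recurrent input, and Section V discusses the results.

## II. The Model on a Stream

### A. Model Definition

The input is $x_1x_2\cdots$, over an alphabet of $q\ge2$ symbols. Write $x[t,\ell]=x_{t-\ell+1}\cdots x_t$. A word $u$ *ends at* $t$ if $x[t,|u|]=u$, where $|u|$ is its length. Logarithms are to base 2 unless marked.

We make the assumptions of [17, Sec. IV]: learning is one-shot, uncommitted detectors are always available, and the parameters ensure temporal masking. Let $r$ be the STM capacity. By Propositions 1–3 and Corollary 1 of [17], a committed detector is described by its context, its degree parameter, and its anticipated symbol. Initially no detector is committed. Step $t$ has three parts.

1) *Competition.* Among the detectors whose contexts end at $t$, the one with the longest context wins. If there is none, a new detector is committed and wins. It has context $x_t$, degree 0, and a blank anticipation that differs from every symbol. Let $d_t$ and $y_t$ be the degree and anticipation of the winner at this point.
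2) *Tuning.* If $d_t\ge1$, the context of the winner becomes $x[t,\min(d_t,r)]$.
3) *Comparison.* If $y_t\ne x_{t+1}$, a *mismatch at degree* $d_t$ occurs and the winner's degree increases by one. In either case its anticipation becomes $x_{t+1}$.

Since $d_t<t$, tuning is well defined. All capacities $r\ge n$ give the same first $n$ steps, and we denote this case by $r=\infty$.

Let $M_n$ be the number of detectors committed in the first $n$ steps, and $K_n$ the number of mismatches. Let $w_z$ and $D_z$ be the context and degree of detector $z$ after step $n$. All wins mentioned below are among these $n$ steps.

### B. Example

Take $r=\infty$ and an input beginning A-A-B-A-A-A. Step 1 commits a detector to A, which learns to anticipate A. It is contradicted at step 2, and its degree becomes 2. Step 3 commits a detector to B. At step 4 the first detector wins again, is tuned to B-A, and has another mismatch. No detector responds at step 5, although A has occurred three times before, so a third detector is committed. The contexts are now B-A, B, and A, with degrees 3, 1, and 1.

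### C. Properties Valid for Every Input

*Proposition 1:*

(a) A context changes only by gaining one symbol on the left. Different detectors always have different contexts.

(b) Detector $z$ has exactly one mismatch at each of the degrees $0,\dots,D_z-1$. Also $\min(D_z-1,r)\le|w_z|\le\min(D_z,r)$.

(c) If $z$ wins at $t$ and $1\le\ell\le\min(d_t,r)$, then $x[t,\ell]$ is a suffix of $w_z$ and ends at every later win of $z$.

(d) If $s<t$ are consecutive wins of one detector, then $y_t=x_{s+1}$, and $x[s,\ell]=x[t,\ell]$ for $1\le\ell\le\min(d_t-1,r)$.

(e) If $t$ is the last win of $z$, then $w_z$ is the longest of the contexts present after step $n$ that end at $t$.

*Proof:* After tuning at degree $d$, a context has length $\min(\max(d,1),r)$. The degree rises by at most one between consecutive wins, and the old and new contexts both end at the current step. This proves the first claim of (a). No other detector can hold a context that has just been formed, because that detector would have won. This proves the second claim.

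The first win of a detector is a mismatch, so $D_z\ge1$. Its last win is at degree $D_z-1$ or $D_z$. This gives (b). Part (c) follows from tuning and (a). Part (d) follows from the comparison rule and (c), since $d_s\ge d_t-1$.

Right after step $t$, no context longer than $w_z$ ends at $t$. Suppose such a context appears later, and let $v$ be the first. As $|v|\ge2$, it arises from a context $v'$ of another detector, with $|v'|=|v|-1\ge|w_z|$. The word $v'$ also ends at $t$. The choice of $v$ forces $v'=w_z$, contrary to (a). This proves (e). Q.E.D.

By (b),

$$K_n=\sum_z D_z\ \ge\ \sum_z|w_z|. \tag{1}$$

There are fewer than $q^{j+1}$ words of length at most $j$, so (a) and (1) give $M_n\le q^{j+1}+K_n/j$. Taking $j=\lfloor\frac12\log_q n\rfloor$ yields

$$M_n=O\!\left(\sqrt n+\frac{K_n}{\log n}\right)=O\!\left(\frac n{\log n}\right), \tag{2}$$

with constants that depend only on $q$.

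The next proposition shows that the anticipations reproduce the successor frequencies of every short word.

*Proposition 2:* For every symbol $a$ and every word $u$ of length $\ell$ with $1\le\ell\le r$,

$$\Bigl|\sum_{t\le n:\ u\text{ ends at }t}\bigl(\mathbf 1[y_t=a]-\mathbf 1[x_{t+1}=a]\bigr)\Bigr|\le(\ell+1)M_n .$$

*Proof:* Consider the terms belonging to one detector. Wins at degrees below $\ell$ contribute only when they are mismatches, and there are at most $\ell$ of these. The remaining wins $t_1<\dots<t_p$ are consecutive wins of the detector. By Proposition 1(c), $u$ ends at all of them or at none. In the first case $y_{t_{i+1}}=x_{t_i+1}$, so their terms telescope to $\mathbf 1[y_{t_1}=a]-\mathbf 1[x_{t_p+1}=a]$. Each detector therefore contributes at most $\ell+1$ in absolute value. Q.E.D.

The proof works because overwriting lets each observation serve as an anticipation at most once. Blanchard [3] uses a related idea, capping the number of times a sample may serve as a nearest neighbor.

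## III. Analysis for Ergodic Sources

Let $(x_t)_{t\in\mathbb Z}$ be stationary and ergodic. The network sees only $x_1,x_2,\dots$. Define

$$\pi_t(a)=P(x_{t+1}=a\mid x_t,x_{t-1},\dots),\qquad g_t=1-\sum_a\pi_t(a)^2 .$$

The *impurity* and the entropy rate of the source are

$$G=E\,g_0,\qquad H=-E\sum_a\pi_0(a)\log\pi_0(a).$$

Each vanishes exactly when $\pi_0$ is almost surely a point mass, so $G=0$ if and only if $H=0$. For a word $u$, let $\mathbf 1_u$ indicate that $u$ ends at time 0, and put $G_u=E[\mathbf 1_ug_0]$.

Throughout this section, the run of $n$ steps uses a nonrandom capacity $r_n$ with $r_n\to\infty$. The choice $r_n=\infty$ is allowed.

### A. Rate of Mismatches

*Theorem 1:* Almost surely, for every word $u$, possibly empty, and all symbols $a,b$,

$$\frac1n\#\{t\le n:\ u\text{ ends at }t,\ y_t=a,\ x_{t+1}=b\}\ \longrightarrow\ E[\mathbf 1_u\,\pi_0(a)\,\pi_0(b)]. \tag{3}$$

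In particular, the number of mismatches at steps where $u$ ends is $G_un+o(n)$, and $K_n/n\to G$.

Thus, in long-run frequency, the anticipation and the actual next symbol behave as two independent draws from the true conditional law.

*Proof:* There are countably many triples $u,a,b$, so we may fix one. Let $I_t$ indicate that $u$ ends at $t$ in the two-sided process. This convention affects at most $|u|$ terms. For fixed $n$, the anticipation $y_t$ is a function of $x_1,\dots,x_t$. Hence

$$I_t\,\mathbf 1[y_t=a]\,\bigl(\mathbf 1[x_{t+1}=b]-\pi_t(b)\bigr),\qquad 1\le t\le n,$$

are martingale differences bounded by 1. By Azuma's inequality [2], their sum exceeds $\varepsilon n$ in absolute value with probability at most $2e^{-\varepsilon^2n/2}$. By the Borel–Cantelli lemma, the left side of (3) is almost surely

$$\frac1n\sum_{t\le n}I_t\,\mathbf 1[y_t=a]\,\pi_t(b)+o(1).$$

Fix $\ell>|u|$. Put $\phi_t=P(x_{t+1}=b\mid x[t,\ell])$ and $e_\ell=E|\pi_0(b)-\phi_0|$. By the ergodic theorem, replacing $\pi_t(b)$ with $\phi_t$ changes the average by at most $e_\ell+o(1)$.

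The product $I_t\phi_t$ is a function of $x[t,\ell]$ with values in $[0,1]$. Once $r_n\ge\ell$, we can apply Proposition 2 to each of the $q^\ell$ words of length $\ell$. Replacing $\mathbf 1[y_t=a]$ with $\mathbf 1[x_{t+1}=a]$ then changes the average by at most $(q^\ell(\ell+1)M_n+\ell)/n$, which tends to 0 by (2).

The resulting average no longer involves the network. By the ergodic theorem it converges to

$$E\bigl[I_0\,\phi_0\,\mathbf 1[x_1=a]\bigr]=E[I_0\,\phi_0\,\pi_0(a)],$$

which is within $e_\ell$ of the right side of (3). Martingale convergence gives $e_\ell\to0$, proving (3). The mismatch count follows by subtracting the counts with $a=b$ from the number of steps at which $u$ ends. Q.E.D.

### B. Number of Detectors

Assume $H>0$, and put

$$\lambda=\frac{\log n}{H}.$$

By (1) and Theorem 1, the degrees sum to about $Gn$. We will show that almost all of them are close to $\lambda$.

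The plan of excluding words that are too long or too short comes from the parsing theorems of Ornstein and Weiss [14]. An additional difficulty arises here. The network selects its own $O(n/\log n)$ contexts, and the steps at which they are completed have density zero. The ergodic theorem says nothing about such a set. We deal with this by charging each detector a logarithmic number of steps from its history.

Let $\mu(v)$ be the probability that the word $v$ ends at time 0. Let $R_\ell(t)$ be the least $i\ge1$ with $x[t-i,\ell]=x[t,\ell]$. We use the Shannon–McMillan–Breiman theorem and the Ornstein–Weiss recurrence theorem [14], [15]. Applied to the time-reversed process, they state that almost surely

$$-\frac1\ell\log\mu(x[0,\ell])\to H,\qquad \frac1\ell\log R_\ell(0)\to H .$$

Fix $0<\varepsilon<1$. Call a step $t$ *$L$-regular* if, for every $\ell\ge L$,

$$\mu(x[t,\ell])\ge2^{-(1+\varepsilon)H\ell}\quad\text{and}\quad R_\ell(t)\ge2^{H\ell/(1+\varepsilon)}. \tag{4}$$

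The probability that step 0 is $L$-regular increases to 1 with $L$. Applying the ergodic theorem for each fixed $L$ gives the following: almost surely, whenever $L_n\to\infty$, only $o(n)$ steps $t\le n$ fail to be $L_n$-regular. The next two propositions hold on this event.

*Proposition 3:* Let $\ell_n=\lceil(1+\varepsilon)\lambda\rceil$. If $r_n\ge\ell_n$ for all large $n$, then only $o(n)$ steps $t\le n$ have $d_t>\ell_n$.

*Proof:* At such a step the winner has won before. By Proposition 1(d), $x[t,\ell_n]$ also ended at its previous win. Hence $R_{\ell_n}(t)<n\le2^{H\ell_n/(1+\varepsilon)}$, and $t$ is not $\ell_n$-regular. Q.E.D.

*Proposition 4:* For any capacities $r_n$, only $o(n/\log n)$ detectors have $|w_z|\le(1-\varepsilon)\lambda$.

*Proof:* Let $j=\lfloor(\varepsilon^2/4)\log_q n\rfloor$. Since contexts are distinct, at most $q^{2j+1}\le q\sqrt n$ detectors have $|w_z|\le2j$.

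Consider a detector whose context length $m=|w_z|$ satisfies $2j<m\le(1-\varepsilon)\lambda$. By Proposition 1(b), $m\le\min(D_z,r_n)$, and the detector had mismatches at the degrees $m-j,\dots,m-1$. Charge these $j$ steps to it. No step is charged twice, since each step has one winner. We distinguish two cases.

1) *Some charged step $t$ is $j$-regular.* By Proposition 1(c), $v=x[t,d_t]$ is a suffix of $w_z$, and it lacks at most $j$ symbols of $w_z$. Since $j<d_t\le(1-\varepsilon)\lambda$, (4) gives $\mu(v)\ge n^{-(1-\varepsilon^2)}$. At most $n^{1-\varepsilon^2}$ words of any one length are this probable, so there are at most $\lambda n^{1-\varepsilon^2}$ choices of $v$. Each can be completed to $w_z$ in fewer than $q^{j+1}$ ways. This case therefore contains at most $q\lambda\,n^{1-3\varepsilon^2/4}$ detectors.
2) *No charged step is $j$-regular.* There are $o(n)$ such steps in all, so this case contains $o(n)/j$ detectors.

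All three counts are $o(n/\log n)$. Q.E.D.

These propositions lead to the main result.

*Theorem 2:* Let the input be stationary and ergodic on a finite alphabet, and let $r_n\to\infty$.

(a) If $H>0$ and $\liminf r_n/\log n>1/H$, then almost surely

$$\lim_{n\to\infty}\frac{M_n\log n}{n}=GH .$$

(b) If $H>0$ and $\limsup r_n/\log n<1/H$, or if $H=0$, then almost surely $M_n=o(n/\log n)$.

*Proof:* For (a), take a rational $\varepsilon$ small enough that $r_n\ge\ell_n$ for large $n$. Write $s^+=\max(s,0)$. Detector $z$ has $(D_z-\ell_n-1)^+$ mismatches at degrees above $\ell_n$, so Proposition 3 gives

$$\sum_z(D_z-\ell_n-1)^+=o(n).$$

Since $D_z\ge|w_z|$, Proposition 4 gives

$$\sum_z\bigl((1-\varepsilon)\lambda-D_z\bigr)^+\le\lambda\cdot o(n/\log n)=o(n).$$

Together these imply $\sum_z|D_z-\lambda|\le(\varepsilon\lambda+2)M_n+o(n)$. By (2), $\lambda M_n=O(n)$ with a constant independent of $\varepsilon$. Letting $\varepsilon\to0$, we obtain

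$$\sum_z|D_z-\lambda|=o(n). \tag{5}$$

Now (1), (5), and Theorem 1 give $\lambda M_n=K_n+o(n)=Gn+o(n)$, which is (a).

In the first case of (b), there is an $\varepsilon>0$ with $r_n\le(1-\varepsilon)\lambda$ for large $n$. Proposition 4 then counts every detector. If $H=0$, Theorem 1 gives $K_n=o(n)$, and (2) applies. Q.E.D.

Equation (5) also describes how the network is organized.

*Corollary 1:* Under the assumptions of Theorem 2(a), the following hold almost surely.

(a) For every $\varepsilon>0$, all but a vanishing fraction of the contexts have length between $(1-\varepsilon)\lambda$ and $(1+\varepsilon)\lambda$.

(b) For every word $u$, the fraction of contexts with suffix $u$ tends to $G_u/G$.

(c) For $0\le\theta\le1$, the fraction of mismatches that occur at degrees below $\theta\lambda$ tends to $\theta$.

(d) The ratio $M_n\log n/K_n$ tends to $H$.

*Proof:* For large $n$ we have $r_n\ge\lambda$, so Proposition 1(b) gives $\bigl||w_z|-\lambda\bigr|\le|D_z-\lambda|+1$. Part (a) follows from (5) and $\lambda M_n\sim Gn$.

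For (b), consider a mismatch of $z$ at a degree of at least $|u|$, with $r_n\ge|u|$. By Proposition 1(c), $u$ ends at that step exactly when $u$ is a suffix of $w_z$. The mismatches at lower degrees number at most $|u|M_n=o(n)$. By Theorem 1, the detectors with suffix $u$ therefore have total degree $G_un+o(n)$. By (5), their number is $(G_un+o(n))/\lambda$.

The number of mismatches in (c) is $\sum_z\min(D_z,\lceil\theta\lambda\rceil)$. By (5), this is $\theta\lambda M_n+o(n)=\theta K_n+o(n)$. Part (d) follows from Theorems 1 and 2. Q.E.D.

### C. Noisy Rehearsal

Let a finite sequence $S$ be repeated without pauses. Each symbol is independently replaced, with probability $\eta$, by one of the other $q-1$ symbols chosen uniformly. Assume $0<\eta<1-1/q$.

With a uniformly random starting phase, this source is stationary and ergodic. The infinite past determines the next uncorrupted symbol, since that symbol is the most frequent one in its residue class modulo $|S|$. Hence

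$$G=2\eta-\frac{q\eta^2}{q-1},\qquad H=-(1-\eta)\log(1-\eta)-\eta\log\frac{\eta}{q-1}.$$

Each phase has positive probability, so Theorems 1 and 2 also hold for a fixed phase. Given the STM required by Theorem 2(a), any such noise level produces growth of order $n/\log n$. The leading constant is the same for all $S$, whatever its length or degree.

## IV. Linearly Recurrent Input

For zero entropy, Theorem 2 gives only an upper bound. We now find the exact order of growth for a standard class of deterministic inputs. In this section $r=\infty$.

A *factor* is a word that occurs in the input. It is *ambiguous* if it occurs with two different successors. The input is *linearly recurrent* if there is a constant $\kappa$ for which the following holds for all $\ell\ge1$.

(L1) Every factor of length $\ell$ occurs within every factor of length $\kappa\ell$.

Fixed points of primitive substitutions are linearly recurrent [7]. The Fibonacci and Thue–Morse sequences are examples. We assume that the input is linearly recurrent and *aperiodic*, meaning not eventually periodic. Then $\kappa$ can be enlarged to an integer for which two more statements hold for all $\ell\ge1$.

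(L2) Different occurrences of a factor of length $\ell$ are at least $\ell/\kappa$ positions apart.

(L3) At most $\kappa$ factors of length $\ell$ are ambiguous.

Statement (L2) is the lower bound on return words of Durand *et al.* [7]. For (L3), note that the number $p(\ell)$ of factors of length $\ell$ is $O(\ell)$ by (L1). Cassaigne [4] proved that $p(\ell+1)-p(\ell)$ is then bounded, and this difference is at least the number of ambiguous factors of length $\ell$.

Call step $t$ *$\ell$-ambiguous* if an ambiguous factor of length $\ell$ ends at $t$. By (L2) and (L3), the number of such steps among any $T$ consecutive steps is at most

$$\kappa\,(\kappa T/\ell+1). \tag{6}$$

By Proposition 1(d), a mismatch at degree $\ell+1$ or more occurs at an $\ell$-ambiguous step. By Proposition 1(b) and (c), it follows that a context of length $\ell+2$ or more has an ambiguous suffix of length $\ell$. Such a context can end only at $\ell$-ambiguous steps.

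*Proposition 5:* There is an integer $c$, depending only on $\kappa$ and $q$, such that for all $n$ and all $J\ge1$,

$$\#\{z:|w_z|\le J\}\le c\log(2J),\qquad \sum_{z:\,|w_z|\le J}(|w_z|+1)\le cJ .$$

*Proof:* Fix $\ell\ge1$, and let $Z$ be the set of detectors with $\ell+2\le|w_z|\le2\ell+1$. For $z\in Z$, let $t$ be its last win. If $t<2\ell+1$, put $\tau(z)=t$. Otherwise let $\tau(z)$ be the first step at which $x[t,2\ell+1]$ ends. By (L1), $\tau(z)\le3\kappa\ell$.

The same contexts from $Z$ end at $\tau(z)$ as at $t$. By Proposition 1(e), $w_z$ is the longest of them. Hence $\tau(z)$ determines $z$. Each $\tau(z)$ is $\ell$-ambiguous, so (6) gives $|Z|\le\kappa(3\kappa^2+1)$.

The ranges with $\ell=1,2,4,\dots$ cover all lengths from 3 upward, and at most $q+q^2$ contexts are shorter. Summing over the ranges proves both bounds. Q.E.D.

*Proposition 6:* Let $W$ be a set of nonempty words of total length at most $\Lambda$, each with a fixed anticipation. Suppose that at each of $T$ consecutive steps some word of $W$ ends, and the longest such word anticipates correctly. Then $T\le(\kappa+1)\Lambda$.

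*Proof:* We use the matching automaton of Aho and Corasick [1]. At each of the $T$ steps, let $\sigma_t$ be the longest word that ends at $t$ and is a prefix of a word of $W$. It is nonempty, so it has at most $\Lambda$ possible values. A word of $W$ ends at $t$ exactly when it is a suffix of $\sigma_t$. Thus $\sigma_t$ determines $x_{t+1}$. It also determines $\sigma_{t+1}$, which is the longest suffix of $\sigma_tx_{t+1}$ that is a prefix of a word of $W$.

If $T>\Lambda$, two of the first $\Lambda+1$ steps have the same value of $\sigma$. They are then followed by the same $T-\Lambda$ symbols. So a factor of length $T-\Lambda$ occurs twice at distance at most $\Lambda$, and (L2) gives $T-\Lambda\le\kappa\Lambda$. Q.E.D.

*Theorem 3:* On every aperiodic linearly recurrent input, the network with $r=\infty$ satisfies

$$K_n=\Theta(\sqrt n),\qquad M_n=\Theta(\log n),$$

with constants that depend on the input.

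*Proof:* 1°. *Upper bounds.* Let $\ell=\lceil\sqrt n\rceil$. By (6), only $O(\sqrt n)$ mismatches occur at degrees above $\ell$. Every degree, and so every context length, is therefore $O(\sqrt n)$. Since $D_z\le|w_z|+1$, Proposition 5 and (1) give $K_n=O(\sqrt n)$ and $M_n=O(\log n)$.

2°. *Lower bound on mismatches.* Call a step *quiet* if it has no mismatch and changes no context. By (1) and Proposition 1(a), at most $2K_n$ steps are not quiet. Hence there is a run of $T$ consecutive quiet steps with

$$T\ge\frac{n-2K_n}{2K_n+1}=\Omega(\sqrt n).$$

The network is constant during this run, and its contexts have total length at most $K_n$. Proposition 6 gives $K_n\ge T/(\kappa+1)=\Omega(\sqrt n)$.

3°. *Lower bound on detectors.* Put $\beta=\kappa(\kappa+1)$ and $A=\beta+(\beta+1)(\kappa+1)c+1$. We claim that for every integer $J\ge1$ with $AJ\le T$, the network of the quiet run has a context whose length lies in $(J,AJ+1]$.

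Suppose it has none, and consider the first $AJ$ steps of the run. A context longer than $J$ then has length at least $AJ+2$, so it ends only at $AJ$-ambiguous steps. By (6), there are at most $\beta$ of these. Removing them leaves at most $\beta+1$ intervals on which only contexts of length at most $J$ respond. By Proposition 5, those contexts have total length at most $cJ$. Applying Proposition 6 to each interval gives

$$AJ\le\beta+(\beta+1)(\kappa+1)cJ,$$

contrary to the choice of $A$.

For $J=(A+1)^i$, $i=0,1,\dots$, the ranges $(J,AJ+1]$ are disjoint. The claim applies to $\Omega(\log T)$ of them. Committed detectors are never released, so $M_n=\Omega(\log n)$. Q.E.D.

Part 1° also shows that an STM capacity of a sufficiently large constant times $\sqrt n$ produces the same first $n$ steps.

## V. General Discussion

The anticipation model was designed for rote learning, but Theorem 1 shows that it also learns statistical structure. Although each detector stores only its latest observation, the network matches the conditional probabilities of any ergodic source in long-run frequency. Probability matching is not optimal prediction. If $e^*=E[1-\max_a\pi_0(a)]$ is the least attainable error rate, then $e^*\le G\le2e^*$, as in [6].

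Theorem 2 gives the cost of this behavior. The mismatch signal cannot tell an ambiguity that a longer context would resolve from one that is due to chance. A typical detector therefore keeps lengthening its context until the length is about $(\log n)/H$, where a typical context is too rare to recur. For fair coin tosses, in which context carries no information, the network with $r=\infty$ commits about $n/(2\log n)$ detectors. By Corollary 1(b), detectors are allotted to a word in proportion to its frequency weighted by the uncertainty that remains after the whole past is known.

Theorem 3 shows a different cost. On linearly recurrent input the network is very small, but its contexts grow by only one symbol per mismatch. Its mismatch count is therefore polynomial in $n$. Predictors designed for repetitive sequences can have polylogarithmic mistake bounds [13].

Several questions are left open. We have not treated the critical capacity $r_n\sim(\log n)/H$, and the results of Section III give no rate of convergence. Those results describe a single pass through the input. They do not settle the conjecture in [17] on the average number of sweeps needed to learn a finite sequence, because on later sweeps the network already depends on the symbols it must anticipate.
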